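# The Price of Not Lifting in One-Sample Distributionally Robust RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust Bellman operators are nonlinear in the transition kernel. Wang and Zhang (2026) obtain one-sample updates in two steps: they replace the Kullback–Leibler (KL) robust operator by its first-order approximation, and they lift the recursion by storing two auxiliary moments per state-action pair. We determine what is possible without the lift. We allow each update to be an arbitrary, time-varying function of one temporal-difference error, with or without a target table. The approximate equation remains learnable, through a cycle of quadratic updates, and the optimal rate is $n^{-1/4}$ up to logarithms. More generally, iterates that converge at rate $n^{-\theta}$, with $0<\theta\le1/4$, can have error $n^{\theta-1/2}$ at selected checkpoints, and this exponent is optimal. The exact KL-robust Q-function cannot be learned at any polynomial rate. Thus the lift is necessary for the canonical rate $n^{-1/2}$.

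## 1 Introduction

We consider distributionally robust reinforcement learning (DRRL) for discounted Markov decision processes (MDPs), with SA-rectangular KL ambiguity sets of radius $\delta$ and a generative model. A single transition does not give an unbiased estimate of the robust Bellman operator. Wang and Zhang [1] address this by replacing the worst-case expectation with the mean minus $\sqrt{2\delta}$ standard deviations. Their Mean-Variance Stochastic Approximation (MVSA) tracks two conditional moments in auxiliary tables, and its main iterate satisfies a central limit theorem at scale $n^{-1/2}$.

This paper asks whether the auxiliary tables can be removed. We study recursions of the form
$$U_{n+1}(z)=U_n(z)+\psi_n(\text{temporal-difference error at } z).$$
If $\psi_n=\alpha_n\psi$ has a fixed shape, there is a classical obstruction. The equilibrium condition is then linear in the transition law, whereas the level sets of both robust functionals are curved. This obstruction does not apply to time-varying shapes, because successive updates need not commute, and their commutators are nonlinear in the law.

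We show that a commutator of a linear and a quadratic update recovers the variance. This gives an algorithm for the fixed point $U_\varepsilon^*$ of MVSA that stores only the Q-table and a delayed copy of it (Theorem 1).

Such an algorithm learns by oscillating, and we prove that it must do so. If the iterate is confined within $h_n$ of $U_\varepsilon^*$, then the $n$-th sample is worth only $O(h_n^2)$ ordinary samples (Theorem 2). For the exact robust Q-function $Q^*$ the situation is worse. Once the iterate is confined to a polynomially small neighborhood, the error cannot fall below the statistical limit of the samples drawn before confinement (Theorem 3). Both lower bounds allow arbitrary Borel functions $\psi_n$.

### 1.1 Literature Review

**Model-free robust and risk-sensitive RL.** Existing methods use several samples per update [2] or keep auxiliary variables, such as dual variables [3, 4], moments [1], or resampling thresholds [5]. Nonlinear functions of the temporal-difference (TD) error with a fixed shape are used in [6, 7] to learn shortfall-type risk measures. We are not aware of earlier rate bounds for time-varying shapes with a robust target.

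**Elicitation.** The level-set obstruction goes back to Osband [8]; see also [9]. The closest work is that of Casalaina-Martin et al. [10], who show that losses depending on $k$ simultaneous observations lead to algebraic level sets of degree at most $k$. We use this algebraic viewpoint. Our rules never see two observations together, but their output depends on the law through a polynomial of unbounded degree. A dynamical argument is therefore needed.

**Commutators and dithering.** Generating Lie brackets by oscillating inputs is standard in extremum seeking [11], and the product formulas we use are known [12]. The error $1/(h\sqrt n)$ is familiar from Kiefer–Wolfowitz schemes [13], where the perturbation size $h$ limits the information in the data. Here the data do not depend on the iterate, and the loss is caused by the recursion itself.

## 2 Robust Bellman Equations and Unlifted Rules

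Let $\mathcal Z=\mathcal S\times\mathcal A$ be finite, and let $P_0$ be the nominal kernel. Fix $\gamma\in(0,1)$, $\delta>0$ and $\varepsilon\ge0$. Write $v[U](s)=\max_aU(s,a)$. Let $\mu[U](z)$ and $\sigma[U](z)$ be the mean and standard deviation of $v[U](X)$ for $X\sim P_0(\cdot|z)$. The exact and approximate equations are
$$Q^*(z)=r(z)+\gamma\inf_{D_{\rm KL}(P\|P_0(\cdot|z))\le\delta}\mathbb E_P\,v[Q^*](X),$$
$$U_\varepsilon^*=\mathcal R_\varepsilon[U_\varepsilon^*],\qquad \mathcal R_\varepsilon[U]:=r+\gamma\mu[U]-\gamma\sqrt{2\delta}\sqrt{\sigma[U]^2+\varepsilon}.$$

Our upper bound uses the following assumption. The lower bounds do not need it.

**Assumption 1.** $L:=\gamma(1+\sqrt{2\delta})<1$ and $\varepsilon>0$.

When $L<1$, the operator $\mathcal R_\varepsilon$ is an $L$-contraction in $\|\cdot\|_\infty$ for every $\varepsilon\ge0$ [1, Appendix A].

An *instance* is an MDP with $\|r\|_\infty\le1$, together with an initial table satisfying $\|U_1\|_\infty\le1$. At each iteration we draw independent samples $X_{n+1}(z)\sim P_0(\cdot|z)$.

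**Definition 1.** An *unlifted rule* consists of deterministic Borel functions $\psi_n:\mathbb R\to\mathbb R$ and indices $k(n)\le n$. Its iterates are
$$U_{n+1}(z)=U_n(z)+\psi_n\Big(r(z)+\gamma v[U_{k(n)}](X_{n+1}(z))-U_n(z)\Big).\tag{2.1}$$
The rule may depend on $\gamma,\delta,\varepsilon,|\mathcal Z|$, the confidence level and the horizon, but not otherwise on the instance.

Q-learning has $k(n)=n$ and $\psi_n(y)=\alpha_ny$. Taking $k(n)<n$ gives the usual target table, which is a copy of an earlier iterate.

**Remark 1.** With a lift, Assumption 1 gives error $O(\sqrt{\log(|\mathcal Z|n/\eta)/n})$ at all times, with probability $1-\eta$, uniformly over instances. Indeed, run value iteration for $\mathcal R_\varepsilon$, accumulating the two moments over $\lceil L^{-j}\rceil$ samples in round $j$. The bound follows from Hoeffding's inequality and contraction. This is the benchmark for the results below.

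## 3 A Commutator Algorithm

### 3.1 Recovering the Variance

Freeze the target table and fix $z$. Let $u$ be the current entry. Let $m$ and $V$ be the mean and variance of the TD error, so that $dm/du=-1$ and $V$ does not depend on $u$. The shapes $1,y,y^2$ have mean drifts
$$f_0=1,\qquad f_1=m,\qquad f_2=m^2+V.$$
The Lie bracket $[f_2,f_1]=f_2f_1'-f_1f_2'$ equals $m^2-V$. With $\bar\varepsilon:=2\delta\gamma^2\varepsilon$ and $t\in[0,1]$, it follows that
$$F_t:=(\tfrac12+t\delta)[f_2,f_1]+(\tfrac12-t\delta)f_2-\bar\varepsilon f_0=m^2-2t\delta V-\bar\varepsilon.\tag{3.1}$$
The stable zero of $F_1$ is exactly the Bellman update given by $\mathcal R_\varepsilon$.

### 3.2 Algorithm and Convergence

A *cycle* with amplitude $h$ and segment length $\ell$ first refreshes the target table. It then applies each of the following five functions, divided by $\ell$, for $\ell$ consecutive iterations:
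$$hy^2,\quad(\tfrac12+t\delta)hy,\quad-hy^2,\quad-(\tfrac12+t\delta)hy,\quad h^2\big((\tfrac12-t\delta)y^2-\bar\varepsilon\big).\tag{3.2}$$
The corresponding mean flows compose to the time-$h^2$ flow of $F_t$, up to $O(h^3)$. Longer cycles reduce the remainder to $O(h^K)$ for any prescribed $K$ (Lemma 1).

The algorithm has three phases, whose parameters are specified in Appendix A.

1. Solve the equation with $t=0$ approximately, using linear updates.
2. Run cycles while raising $t$ to $1$ in finitely many increments. This keeps the iterate away from the unstable zero of $F_t$.
3. Run cycles with $t=1$, $h\asymp n^{-\theta}$ and $\ell\asymp n^{1-2\theta}$.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\theta\in(0,1/4]$. There is $C=C(\gamma,\delta,\varepsilon,\theta)$ with the following property. For every $d\ge1$ and $\eta\in(0,1/2)$ there is an unlifted rule, using polynomials $\psi_n$ of degree at most two, such that on every instance with $|\mathcal Z|\le d$, with probability at least $1-\eta$,*
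$$\|U_n-U_\varepsilon^*\|_\infty\le Cn^{-\theta}\sqrt{\log\tfrac{dn}\eta},\qquad\|U_{k(n)}-U_\varepsilon^*\|_\infty\le Cn^{\theta-1/2}\sqrt{\log\tfrac{dn}\eta}$$
*for all $n\ge C\log^2(d/\eta)$. For these $n$, we also have $k(n)\ge n/2$.*

For $\theta=1/4$, the cycle (3.2) suffices.

## 4 Lower Bounds

### 4.1 The Hard Instances

A *star* with $S$ leaves has one action, states $0,\dots,S$, and parameters $x_0,\dots,x_S\in[-1,1]$. Each leaf $i\ge1$ is absorbing, with $r(i)=(1-\gamma)x_i$ and $U_1(i)=x_i$. State $0$ has reward zero, moves to a uniformly chosen leaf, and has $U_1(0)=\gamma x_0$. On a star, both Bellman equations have unique solutions for all parameter values.

**Definition 2.** Let $T$ be $U_\varepsilon^*$ or $Q^*$. A sequence $N^{-\theta}\ge h_{N_0}\ge\dots\ge h_N$ is a *$(\theta,\eta)$-envelope* for a rule and the target $T$ if, for some $S\ge N^3$, every star with $S$ leaves satisfies
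$$\mathbb P\big(\|U_n-T\|_\infty\le h_n\text{ for all }N_0\le n\le N\big)\ge1-\eta.$$

Nothing is assumed before time $N_0$, and $h_N$ may be much smaller than $h_{N-1}$.

### 4.2 The Approximate and Exact Equations

In both theorems below, $c,\eta_0>0$ depend only on $(\gamma,\delta,\varepsilon)$. The exponent $\theta>0$ is arbitrary, and $N$ is sufficiently large in terms of $(\gamma,\delta,\varepsilon,\theta)$.

**Theorem 2.** *For every unlifted rule, every $(\theta,\eta_0)$-envelope for $U_\varepsilon^*$ satisfies*
$$h_N\ge c\Big(N_0+\sum_{n=N_0}^{N-1}h_n^2\Big)^{-1/2}.$$

**Theorem 3.** *For every unlifted rule, every $(\theta,\eta_0)$-envelope for $Q^*$ satisfies*
$$h_N\ge cN_0^{-1/2}.$$

The proofs are in Appendices B–D. The difference between the theorems comes from the level sets of the two functionals. The approximate level set lies in no hyperplane, but it lies in the quadric (3.1). The exact level set lies in no algebraic hypersurface.

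### 4.3 The Attainable Exponents

Let $0<\theta\le\theta'$. Call $(\theta,\theta')$ *attainable* for $T$ if, for each $\eta>0$, there are a constant $C$ and a rule for each $d$ with the following guarantee. On all instances with $|\mathcal Z|\le d$, with probability at least $1-\eta$, for all $n\ge C\log^C(2d)$:

- the error $\|U_n-T\|_\infty$ is at most $Cn^{-\theta}\log^C(2dn)$;
- it is at most $Cn^{-\theta'}\log^C(2dn)$ if $n$ is a checkpoint.

The checkpoints are deterministic and must meet $[n,2n]$ for every such $n$.

**Corollary 1.** *Under Assumption 1, $(\theta,\theta')$ is attainable for $U_\varepsilon^*$ if and only if $\theta+\theta'\le1/2$. In particular, the optimal convergence exponent is $1/4$. For any $\gamma\in(0,1)$ and $\delta>0$, no pair is attainable for $Q^*$.*

*Proof.* Sufficiency is Theorem 1. For necessity, take $M$ large, $d=(2M)^3+1$, and a checkpoint $N\in[M,2M]$. Put $N_0=\lceil N^a\rceil$ with $0<a<\min(1,2\theta')$. Attainability gives an envelope with
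$$h_N=N^{-\theta'+o(1)},\qquad\sum_nh_n^2\le N^{(1-2\theta)_++o(1)}.$$
This contradicts Theorem 2 when $\theta+\theta'>1/2$, and it always contradicts Theorem 3. ∎

## 5 Conclusion

For recursions driven by the TD error, removing the lift of [1] halves the best convergence exponent. Removing the first-order approximation as well leaves no polynomial rate.

Several questions remain. Our algorithm uses a target table and $\varepsilon>0$, and we have not determined the optimal rate without them. The lower bounds are worst-case over initial tables and over MDPs with polynomially many states, so they do not concern one fixed finite MDP. Finally, we do not know whether an unlifted rule can converge to $Q^*$ at a subpolynomial rate.

# Appendices

## A Proof of Theorem 1

Constants in this appendix depend only on $(\gamma,\delta,\varepsilon,\theta)$. Define
$$\mathcal R^t[U]=r+\gamma\mu[U]-\sqrt{2t\delta\gamma^2\sigma[U]^2+\bar\varepsilon}.$$
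For $t>0$ this is the operator of [1] with parameters $(t\delta,\varepsilon/t)$. For $t=0$ it is a shifted nominal operator. Hence it is an $L$-contraction, and its fixed point $U^t$ satisfies $\|U^t\|_\infty\le(1+\sqrt{\bar\varepsilon})/(1-L)$.

Since $\bar\varepsilon>0$, the operator is Lipschitz in $t$ on bounded sets, so $\|U^t-U^{t'}\|_\infty\le C|t-t'|$. Put $r_0=\sqrt{\bar\varepsilon}/2$. Fix a finite grid of values of $t$, from $0$ to $1$, along which consecutive fixed points differ by at most $r_0/4$ on every instance. Only these values are used. Fix $K\ge3$ with $\theta(K-2)\ge1/2-\theta$.

### One cycle

**Lemma 1** (cf. [12]). *There are indices $j_1,\dots,j_q\in\{0,1,2\}$ and polynomials $a_i(h)=O(h)$, independent of the law of the TD target, such that the successive time-$a_i(h)$ flows of $f_{j_i}$ compose to the time-$h^2$ flow of $F_t$, up to $O(h^K)$. The error is uniform over bounded $m,V$.*

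*Proof.* Work formally in the free Lie algebra on three generators. By the Baker–Campbell–Hausdorff formula, the discrepancy between any such product and $\exp(h^2F_t)$ has logarithm $\sum_jh^jZ_j$, where $Z_j$ is a combination of brackets of length at most $j$. For any such bracket $Z$ and any real $a$, an iterated group commutator with times $O(h)$ equals $\exp(ah^jZ+O(h^{j+1}))$. Appending these commutators removes the lowest remaining order. Repeat until order $K$, then Taylor-expand the actual flows in $h$. ∎

The general cycle applies $\psi(y)=a_i(h)y^{j_i}/\ell$ for $\ell$ steps, for $i=1,\dots,q$. Suppose it starts from $\bar U$ with $\|\bar U-U^t\|_\infty\le r_0$, and that $h$ is small. We claim that its output satisfies
$$\bar U'(z)=(1-\alpha)\bar U(z)+\alpha\,\mathcal R^t[\bar U](z)+O(h^K+h^2/\ell)+\xi(z).\tag{A.1}$$
Here $\alpha=\alpha(z,\bar U)\in[ch^2,1]$, and $\mathbb E[e^{\lambda\xi(z)}\mid\text{past}]\le e^{C\lambda^2h^2/\ell}$ for all real $\lambda$.

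On a fixed bounded range, each step has size $O(h/\ell)$ and is $(1+O(h/\ell))$-Lipschitz in $u$. Thus all iterates of the cycle stay within $Ch$ of $\bar U$. Also, changing one sample changes the output by $O(h/\ell)$. Let $\xi$ be the output minus its conditional mean. The bounded-differences inequality gives the stated bound on $\xi$.

To find the mean, replace the random steps by the exact flows one at a time, starting from the last. The composition of the remaining flows has bounded first and second derivatives, so each replacement changes the expectation by $O(h^2/\ell^2)$. By Lemma 1, the mean output is the time-$h^2$ flow of $F_t$, up to $O(h^K+h^2/\ell)$.

Finally, with $u^*=\mathcal R^t[\bar U](z)$,
$$F_t(u)=(u^*-u)\big(u^*-u+2\sqrt{2t\delta V+\bar\varepsilon}\big).$$
Since $|u^*-\bar U(z)|\le2r_0=\sqrt{\bar\varepsilon}$, the second factor stays at least $\sqrt{\bar\varepsilon}$ along the flow. This proves (A.1).

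### One epoch

An *epoch* consists of $J=\lceil C_0h^{-2}\rceil$ cycles, with successive tables $\bar U_0,\dots,\bar U_J$. Suppose $\|\bar U_0-U^t\|_\infty\le r_0/2$, and put
$$\Delta=h^{K-2}+\sqrt{\log(2dJ/\eta')/\ell}.$$
We claim that if $\Delta$ is small enough, then with probability at least $1-\eta'$,
$$\|\bar U_j-U^t\|_\infty\le\big(1-c(1-L)h^2\big)^j\|\bar U_0-U^t\|_\infty+C\Delta\qquad(j\le J).\tag{A.2}$$

Define $W_0=0$ and $W_{j+1}=(1-\alpha_j)W_j+\xi_j$ coordinatewise. After the first exit from the $r_0$-ball, set $\xi_j=0$ and $\alpha_j=ch^2$. Then
$$\mathbb E\cosh(\lambda W_{j+1}(z))\le e^{C\lambda^2h^2/\ell}\,\mathbb E\cosh\big(\lambda(1-ch^2)W_j(z)\big).$$
Iterating gives $\mathbb E\cosh(\lambda W_j(z))\le e^{C\lambda^2/\ell}$. A union bound yields $\max_j\|W_j\|_\infty\le C\Delta$ with probability at least $1-\eta'$.

On this event, and until the exit, $E_j=\bar U_j-U^t-W_j$ satisfies
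$$|E_{j+1}(z)|\le\big(1-(1-L)\alpha_j(z)\big)\|E_j\|_\infty+\alpha_j(z)C\Delta.$$
So the positive part of $\|E_j\|_\infty-C\Delta/(1-L)$ contracts by the factor in (A.2). For small $\Delta$ this also rules out the exit, which proves (A.2). We choose $C_0$ so that the factor at $j=J$ is at most $1/4$.

### The schedule

An epoch of *level* $k$ uses $h=2^{-\theta k}$, $\ell=\lceil2^{(1-2\theta)k}\rceil$ and $\eta'=2^{-k}\eta$. It takes $\Theta(2^k)$ iterations, and
$$\Delta\le\Delta_k:=C2^{-(1/2-\theta)k}\sqrt{\log(2^kd/\eta)}.$$
Let $k_0$ be the first level, above a large constant, from which all $\Delta_k$ are below a small constant. Then $2^{k_0}\le C\log^2(d/\eta)$ and $\Delta_{k_0}\ge c$.

Phase 1 has a constant number of rounds. Each round refreshes the target and uses $\psi(y)=(y-\sqrt{\bar\varepsilon})/i$ for $i=1,\dots,2^{k_0}$. This is empirical value iteration for $\mathcal R^0$. By Hoeffding's inequality and contraction, it ends within $r_0/4$ of $U^0$ with probability at least $1-\eta/2$.

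Phase 2 runs one epoch of level $k_0$ for each successive grid value of $t$. By (A.2), each epoch starts within $r_0/2$ of $U^t$ and ends within $r_0/4$.

Phase 3 runs levels $k_0,k_0+1,\dots$ with $t=1$. The failure probabilities in Phases 2 and 3 total at most $\eta/2$. Since $\Delta_{k+1}\ge\Delta_k/2$, induction with (A.2) bounds the error by $C\Delta_k$ at every cycle boundary of level $k$. Inside a cycle, the error is larger by at most $Ch$. During level $k$ we have $n\asymp2^k$, and cycles have length $O(n^{1-2\theta})$. The theorem follows. ∎

## B Preliminaries for Theorems 2 and 3

It suffices to argue along an arbitrary sequence of rules and envelopes with $N\to\infty$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to this limit. Constants may depend on fixed densities, but not on the rule.

### Level sets

For a law $p$ on $[-1,1]$ and $Y\sim p$, define
$$\rho_{\rm MV}(p)=\mathbb EY-\sqrt{2\delta}\big(\sqrt{\operatorname{Var}Y+\varepsilon}-\sqrt\varepsilon\big),\qquad\rho_{\rm KL}(p)=\sup_{t>0}\frac{-\delta-\log\mathbb Ee^{-tY}}t.$$
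The second expression is the dual form of the worst-case mean over the KL ball [14]. We take $\rho=\rho_{\rm MV}$ for Theorem 2 and $\rho=\rho_{\rm KL}$ for Theorem 3.

Let $\mathcal V_k$ consist of the functions
$$e^{-1/(1-y^2)}(1-y^2)^{-k}q(y)\,\mathbf 1\{|y|<1\},\qquad q\text{ a polynomial}.$$
The increasing union $\mathcal V=\bigcup_k\mathcal V_k$ is closed under differentiation. Let $\mathcal M$ be the set of probability densities $p\in\mathcal V$ with $\rho(p)=0$.

Each $\mathcal V_k$ contains some $\bar p_k\in\mathcal M$ whose polynomial is strictly positive on $[-1,1]$. Indeed, for large $j$, the normalized choices $q\propto1+(1\pm y)^j$ give opposite signs of $\rho$, and $\rho$ is continuous on the segment between them. Our reference density is $p_*=\bar p_0$. The next lemma is proved in Appendix E.1.

**Lemma 2.** *(i) For $\rho_{\rm MV}$, the set $\mathcal M$ spans $\mathcal V$.*

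*(ii) For $\rho_{\rm KL}$, let $D\ge1$, and let $p\in\mathcal V$ have integral one. Then $p^{\otimes D}$ is a finite linear combination of tensors $\tilde p^{\otimes D}$ with $\tilde p\in\mathcal M$.*

### Reduction to a scalar recursion

Fix $p\in\mathcal M$. Draw a star with $x_0\sim p_*$ and $x_1,\dots,x_S\sim p$, all independent. Let $\hat p$ be the empirical law of the leaves. Then $T(0)=\gamma\rho(\hat p)-c_T$, where $c_T=\gamma\sqrt{2\delta\varepsilon}/(1-\gamma)$ for $U^*_\varepsilon$ and $c_T=0$ for $Q^*$.

We have $\rho(\hat p)=O_P(S^{-1/2})$. For $\rho_{\rm MV}$ this follows from the first two empirical moments. For $\rho_{\rm KL}$, the dual objective is concave in $1/t$ and has a unique interior maximizer. The empirical maximizer therefore lies in a fixed compact interval with probability tending to one. On that interval, the empirical transform converges uniformly at rate $S^{-1/2}$.

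By induction in (2.1), $U_n(i)=x_i+\beta_n$ at every leaf, with $\beta_n$ determined by the rule alone. Hence $e_n=(U_n(0)+c_T)/\gamma$ satisfies
$$e_{n+1}=e_n+\psi_n(Y_{n+1}-e_n),\qquad e_1=x_0+c_T/\gamma.\tag{B.1}$$
Here $Y_{n+1}$ is the parameter of the sampled leaf, and we have renamed $y\mapsto\gamma^{-1}\psi_n(\gamma y+\gamma\beta_{k(n)}+c_T)$ as $\psi_n$. The probability that some leaf is sampled twice is at most $N^2/S=o(1)$. We may therefore take the $Y_n$ to be i.i.d. with density $p$.

Replace $h_n$ by $2\max(h_n,1/N)/\gamma$, and decrease $\theta$ accordingly. Since the claimed lower bounds are at least of order $N^{-1/2}$, this affects only the constant $c$. Write $h=N^{-\theta}$, and let $\tau$ be the first $n\ge N_0$ with $|e_n|>h_n$. Then $\mathbb P_p(\tau\le N)\le\eta_0+o(1)$.

### Regularization

For $N_0\le n<N$, clip $\psi_n$ to $[-2h_n,2h_n]$. This changes no trajectory with $\tau>N$.

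Let $I=\{|y|\le1-(\log N)^{-2}\}$, and let $c_n$ be a median of $\psi_n$ under $p_*$ conditioned on $I$. Redefine $\psi_n=c_n$ outside $I$. This changes a trajectory with $\tau>N$ only if some $Y_n$ is within $2(\log N)^{-2}$ of $\pm1$, which has probability $o(1)$. Thus, for each fixed $p\in\mathcal M$ and all large $N$,
$$\mathbb P_p(\tau\le N)\le2\eta_0.\tag{B.2}$$

The function $\chi_n=\psi_n-c_n$ is supported on $I$, and $|\chi_n|\le4h_n$. The logarithmic derivative of $p_*$ is $O(\log^4N)$ near $I$. So, for $\phi\in\mathcal V$, $y\in I$ and $|x|\le h$,
$$\tfrac12\le\frac{p_*(y+x)}{p_*(y)}\le2,\qquad|\phi(y+x)|\le C\min\big\{\sqrt{p_*(y)},\,(\log N)^Cp_*(y)\big\}.\tag{B.3}$$
From now on, $f_n$ denotes the mean drift
$$f_n(x;p)=\int\psi_n(y)\,p(y+x)\,dy=c_n+\int\chi_n(y)\,p(y+x)\,dy.$$
It is smooth in $x$, although $\psi_n$ is only measurable.

### Two copies cannot merge without contraction

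Let $e,e'$ be independent copies of (B.1) under $p_*$, and let $\bar\tau$ be the smaller of their exit times. On a window $[a,b]\subset[N_0,N]$, consider deterministic $C^2$ coordinates $g_n$ with $\frac12\le g_n'\le2$ and $|g_n''|\le1$ on $[-3h,3h]$. With $Y\sim p_*$, define
$$\Gamma_n(x)=\mathbb E\,g_{n+1}\big(x+\psi_n(Y-x)\big)-g_n(x),\qquad\omega_n=\sup_{|x|\le h_n}|\Gamma_n'(x)|.$$
For a scale $\Lambda>0$, let $H(x)=x^2/(1+x^2)$, $D_n=(g_n(e_n)-g_n(e_n'))/\Lambda$, and
$$t_n=\int\min(\chi_n^2/\Lambda^2,1)\,p_*,\qquad u_n=\mathbb E[H(D_n);\bar\tau>n]+\mathbb P(\bar\tau\le n).$$
The use of symmetrization and truncated variances follows the classical Kolmogorov–Rogozin approach to concentration functions. The next lemma is proved in Appendix E.2.

**Lemma 3.** *There are $\Lambda_0>0$, $c_1\in(0,1]$ and $C_1\ge2$, depending only on $p_*$, such that for $\Lambda\le\Lambda_0$ and large $N$,*
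$$u_{n+1}\ge(1-C_1t_n)_+\,u_n+c_1t_n-4\omega_n.$$

Set $u_*=c_1/(2C_1)\le1/4$, and **fix $\eta_0=u_*/16$**. Lemma 3 and (B.2) give
$$u_{n+1}\ge\min(u_n,u_*)+\tfrac{c_1}2t_n-4\omega_n,\qquad u_n\le\frac{u_*}4+\frac{16h_n^2}{\Lambda^2}.\tag{B.4}$$

We also need an initial separation. Adding $s$ to each of $x_0,Y_2,\dots,Y_{N_0}$ adds $s$ to $e_{N_0}$. Since $\sqrt{p_*}$ is smooth, tensorization of the Hellinger distance bounds the total variation between $e_{N_0}$ and $e_{N_0}+s$ by $C|s|\sqrt{N_0}$. Comparing distribution functions, $e_{N_0}$ gives mass at most $Cs\sqrt{N_0}$ to any interval of length $s$. For a small constant $c_2\le\Lambda_0$ and $\Lambda\le c_2N_0^{-1/2}$, we thus have $\mathbb P(|e_{N_0}-e_{N_0}'|\ge2\Lambda)\ge1/2$. Consequently,
$$\Lambda\le c_2N_0^{-1/2}\quad\Longrightarrow\quad u_{N_0}\ge\tfrac14\ge u_*.\tag{B.5}$$

## C Proof of Theorem 2

By Lemma 2(i), we can write $p_*'=\sum_i\lambda_ip_i$ with finitely many fixed $p_i\in\mathcal M$. Therefore
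$$\partial_xf_n(0;p_*)=\sum_i\lambda_if_n(0;p_i).\tag{C.1}$$
This identity expresses the restoring force on one instance through the drifts on other instances. The envelope forces those drifts to cancel over time.

Put $\zeta_n=h_n\Lambda\sqrt{t_n}+ht_n$. Split $\chi_n$ according to whether $|\chi_n|\le\Lambda$, and apply the two bounds on $\phi$ in (B.3) to the respective parts. For $p\in\{p_*,p_i\}$, $j\in\{1,2\}$ and $|x|\le h_n$, this gives
$$h_n|\partial_x^jf_n(x;p)|\le Ch_n\big(\Lambda\sqrt{t_n}+h_n(\log N)^Ct_n\big)\le C\zeta_n.\tag{C.2}$$
In particular,
$$a_n^i:=\mathbb E_{p_i}[e_{n+1}-e_n\mid\tau>n]=f_n(0;p_i)+O(\zeta_n).$$
For $n<n'\le N$, telescoping gives
$$\Big|\sum_{l=n}^{n'-1}\mathbb P_{p_i}(\tau>l)\,a_l^i\Big|=\big|\mathbb E_{p_i}[e_{n'\wedge\tau}-e_n;\tau>n]\big|\le4h_n.$$
The weights $1/\mathbb P_{p_i}(\tau>l)$ are nondecreasing and lie in $[1,2]$. Summation by parts and (C.1) then show that $B_n:=\sum_i\lambda_i\sum_{l=n}^{N-1}a_l^i$ satisfies
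$$|B_n|\le Ch_n,\qquad B_n-B_{n+1}=\partial_xf_n(0;p_*)+O(\zeta_n).$$

Choose $g_n(x)=(1+B_n)x$ on the window $[N_0,N]$. By (C.2), for $|x|\le h_n$,
$$\Gamma_n'(x)=(1+B_{n+1})\,\partial_xf_n(x;p_*)-(B_n-B_{n+1})=O(\zeta_n).$$
Young's inequality gives $4\omega_n\le\frac{c_1}2t_n+Ch_n^2\Lambda^2$ for large $N$. Hence (B.4) yields
$$u_{n+1}\ge\min(u_n,u_*)-Ch_n^2\Lambda^2.$$
Take $\Lambda=c_3(N_0+\sum_{n=N_0}^{N-1}h_n^2)^{-1/2}$ with $c_3$ small. By (B.5), $u_N\ge u_*/2$. The upper bound in (B.4) now gives $h_N\ge\Lambda\sqrt{u_*}/8$. ∎

## D Proof of Theorem 3

Enlarging the envelope before regularization, we may assume $h_n=h$ for all $n<N$. Write $A\prec B$ if $|A|\le(\log N)^CB$ for large $N$, uniformly over the windows considered. Let $s_n^2=\int\chi_n^2p_*$.

For any $p\in\mathcal V$ with integral one, possibly signed, define the *mean flow* $\Phi_{a,b}(\cdot\,;p)$ by applying the maps $x\mapsto x+f_n(x;p)$ for $n=a,\dots,b-1$. An *affine family* has the form $p_\xi=p_0+\sum_l\xi_l\phi_l$. Here $p_0\in\mathcal V$ has integral one, the finitely many $\phi_l\in\mathcal V$ have integral zero, and $\xi$ ranges over a bounded set. Families do not depend on $N$.

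We show that the mean flow stays near the identity on longer and longer windows. Put $R=\lfloor h^{-1/2}\rfloor$, $r_i=2^{-i}h^{1/4}$ and $\lambda_i=h^{4^{-i}}$.

**Lemma 4.** *Fix $i\ge0$. On all windows with $b-a\le R^i$, we have $\sum_{a\le n<b}s_n^2\le Ch^2$. Moreover, for every affine family, every $j\ge0$ and every multi-index $\alpha$,*
$$\partial_x^j\partial_\xi^\alpha\big(\Phi_{a,b}(x;p_\xi)-x\big)\prec\min\big(h,\lambda_i^{|\alpha|}\big)\qquad(|x|\le r_i).\tag{D.1}$$

*Proof.* The case $i=0$ holds because $|\psi_n|\le2h$ and $f_n$ is affine in $\xi$. Assume the statement for $i$, and let $b-a\le R^{i+1}$.

**Step 1: a preliminary bound.** Split the window into at most $R$ windows of length at most $R^i$. Note that
$$\min(h,\lambda_i^{|\alpha|})\le h^{3/4}\lambda_{i+1}^{|\alpha|}.$$
So, in the variables $(x,\lambda_{i+1}\xi)$, each piece minus the identity has all derivatives $\prec h^{3/4}$. An orbit starting in $|x|\le r_{i+1}$ moves by $\prec Rh\le h^{1/2}$, so it remains in $|x|\le r_i$.

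Fix an order of differentiation. While the derivatives of the partial composition minus the identity are at most one, the chain rule shows that the next piece changes them by $\prec h^{3/4}$. Summing over the pieces gives
$$\partial_x^j\partial_\xi^\alpha(\Phi_{a,b}-x)\prec h^{1/4}\lambda_{i+1}^{|\alpha|}\quad(|x|\le r_{i+1}),\qquad\sum_{a\le n<b}s_n^2\le Ch^{3/2}.\tag{D.2}$$

**Step 2: the noise is small.** For $p\in\mathcal M$, take $g_n=\Phi_{n,b}(\cdot\,;p)$, and define $\Gamma_n$ with $Y\sim p$. By (D.2), these coordinates meet the requirements of Lemma 3 and have bounded third derivatives. Writing $f=f_n(x;p)$, Taylor's formula gives
$$\Gamma_n(x)=\int(\psi_n(y)-f)^2\int_0^1(1-s)\,g_{n+1}''\big(x+f+s(\psi_n(y)-f)\big)\,ds\;p(y+x)\,dy.$$
By (B.3), $|f-c_n|+|\partial_xf|\le Cs_n$. Differentiating under the integral and using (B.3) again,
$$|\Gamma_n(x)|+|\Gamma_n'(x)|\prec s_n^2\qquad(|x|\le h).\tag{D.3}$$

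Now take $p=p_*$ and $\Lambda=8h/\sqrt{u_*}$. Then $t_n=s_n^2/\Lambda^2$, and (B.4) gives $u_n\le u_*$ throughout the window. Hence $u_{n+1}\ge u_n+\frac{c_1}2t_n-4\omega_n$. By (D.2) and (D.3), $\sum\omega_n=o(1)$. Summing gives $\sum t_n\le C$, that is, $\sum s_n^2\le Ch^2$.

**Step 3: the displacement is small on $\mathcal M$.** Put $G(p)=\Phi_{a,b}(0;p)$. For $p\in\mathcal M$, with the coordinates of Step 2, consider under $\mathbb P_p$ the sum
$$\sum_{a\le n<b}\mathbf 1\{\tau>n\}\big(g_{n+1}(e_{n+1})-g_n(e_n)\big).$$
Its total drift and the variance of its martingale part are both $\prec\sum s_n^2\le Ch^2$. So its $L^1$ norm is $\prec h$. On $\{\tau>N\}$, which has probability at least $1/2$, the sum equals
$$e_b-\Phi_{a,b}(e_a;p)=-G(p)+O(h).$$
Hence $G(p)\prec h$ for each fixed $p\in\mathcal M$.

**Step 4: extension beyond $\mathcal M$.** Let $D=4^{i+1}$, so that $\lambda_{i+1}^D=h$. Fix an affine family $E$. The tensors $p^{\otimes D}$, $p\in E$, span a finite-dimensional space. By Lemma 2(ii), this space lies in the span of finitely many $\tilde p_l^{\otimes D}$ with $\tilde p_l\in\mathcal M$. Enlarge $E$ to an affine family containing these densities.

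On the enlarged family, (D.2) shows that all derivatives of $G$ of order at least $D$ are $\prec h$. So $G$ differs from its degree-$D$ Taylor polynomial $\Pi$ by $\prec h$ in every fixed $C^j$ norm. Step 3 then gives $\Pi(\tilde p_l)\prec h$.

After homogenizing with $\int p=1$, $\Pi(p)$ is a linear functional of $p^{\otimes D}$. Its restriction to $E$ is therefore a fixed linear function of the values $\Pi(\tilde p_l)$. It follows that $G$ and all its derivatives are $\prec h$ on $E$.

Finally, translation invariance gives $\Phi_{a,b}(x;p)-x=\Phi_{a,b}(0;p(\cdot+x))$, and hence
$$\partial_x\big(\Phi_{a,b}(x;p)-x\big)=\partial_s\Phi_{a,b}(x;p+sp')\big|_{s=0}.$$
Since $\mathcal V$ is closed under differentiation, each mixed derivative in (D.1) at $x=0$ is a fixed combination of derivatives of $G$ on a larger affine family. It is therefore $\prec h$. Taylor expansion in $x$ extends this bound to $|x|\le r_{i+1}$, because the fourth-order remainder is controlled by (D.2) and $r_{i+1}^4\le h$. Together with (D.2), this proves (D.1) for $i+1$. ∎

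**Concluding Theorem 3.** Take $i=\lceil3/\theta\rceil$, so that $R^i\ge N$ for large $N$. On $[N_0,N]$, use $g_n=\Phi_{n,N}(\cdot\,;p_*)$ and $\Lambda=c_2N_0^{-1/2}$. By Lemma 4 and (D.3), $\sum\omega_n=o(1)$. Then (B.4) and (B.5) give $u_N\ge u_*/2$, and hence $h_N\ge\Lambda\sqrt{u_*}/8$. ∎

## E Proof of Auxiliary Lemmas

### E.1 Proof of Lemma 2

Fix $k$ and write $\bar p=\bar p_k$. Small perturbations of $\bar p$ in finitely many directions of $\mathcal V_k$ with integral zero remain densities. Also, linearly independent continuous functions on $[-1,1]$ define linearly independent functionals on $\mathcal V_k$, because polynomials are dense.

**(i)** Let $G$ be a linear functional that vanishes on $\mathcal M$. In terms of the first two moments $(m,\nu)$, the condition $\rho_{\rm MV}=0$ near $\bar p$ reads
$$\nu=m^2+\frac{(m+\sqrt{2\delta\varepsilon})^2}{2\delta}-\varepsilon.$$
Choose $\phi_1,\phi_2\in\mathcal V_k$ whose moments of orders $0,1,2$ are $(0,1,0)$ and $(0,0,1)$. Let $\phi\in\mathcal V_k$ have all three moments zero. For a suitable constant $a$ and all small $s,t$,
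$$\bar p+s\phi_1+\big(as+(1+\tfrac1{2\delta})s^2\big)\phi_2+t\phi\in\mathcal M.$$
Comparing coefficients, $G$ vanishes at $\bar p,\phi_1,\phi_2$ and $\phi$. These functions span $\mathcal V_k$, so $G=0$ there.

**(ii)** Let $G(p)$ be a linear functional of $p^{\otimes D}$ that vanishes on $\mathcal M$. It suffices to show that $G(\bar p+\phi)=0$ for all $\phi\in\mathcal V_k$ with integral zero. Put
$$\mathcal L_\phi(t)=\int(e^{\delta-ty}-1)\,\phi(y)\,dy.$$
For a density $p\in\mathcal V$ we have $\mathcal L_p''>0$, and $p\in\mathcal M$ if and only if $\min_{t>0}\mathcal L_p(t)=0$. Let $t_0>0$ be the minimizer for $\bar p$.

Take any $\phi_2\in\mathcal V_k$ with integral zero and $\mathcal L_{\phi_2}(t_0)=-1$. Near $t_0$, write $-\mathcal L_{\bar p}/\mathcal L_{\phi_2}=u^2$, where $u=u(t)$ is a smooth local coordinate. The functions $1$ and $y^je^{-t_0y}$, $j\ge0$, are linearly independent. So, with $K=2D+1$, we can choose $\phi_1\in\mathcal V_k$ with integral zero and
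$$-\mathcal L_{\phi_1}/\mathcal L_{\phi_2}=-2u+u^{K-1}+O(u^K).$$
For small $x$, let $w(x)$ be the local minimum value of $-(\mathcal L_{\bar p}+x\mathcal L_{\phi_1})/\mathcal L_{\phi_2}$ near $t_0$. The minimizer is $u=x+O(x^{K-1})$, so
$$w(x)=-x^2+x^K+O(x^{K+1}).$$
The transform $\mathcal L$ of the density $\bar p+x\phi_1+w(x)\phi_2$ has local minimum zero, which is global by convexity. This density therefore belongs to $\mathcal M$.

Thus the polynomial $P(x,w)=G(\bar p+x\phi_1+w\phi_2)$, of degree at most $D$, vanishes along $w=w(x)$. Suppose $P\ne0$, and write $P=(w+x^2)^jP_1$ with $P_1(x,-x^2)\not\equiv0$. Since $w(x)\ne-x^2$ for small $x\ne0$, we get $P_1(x,w(x))=0$. Hence $P_1(x,-x^2)=O(x^K)$, which is impossible for a nonzero polynomial of degree at most $2D$.

So $G$ vanishes on the line $\bar p+\mathbb R\phi_2$. This covers every $\phi$ with $\mathcal L_\phi(t_0)\ne0$. The remaining $\phi$ follow by continuity along lines. ∎

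### E.2 Proof of Lemma 3

Condition on the past with $\bar\tau>n$. Put $x=e_n$, $x'=e_n'$, $W=Y_{n+1}-x$ and $W'=Y_{n+1}'-x'$. Define
$$\Delta_x(y)=\frac{g_{n+1}(x+\psi_n(y))-g_{n+1}(x+c_n)}\Lambda,\qquad A=\frac{g_{n+1}(x+c_n)-g_{n+1}(x'+c_n)}\Lambda.$$
Then $D_{n+1}=A+Z$, where $Z=\Delta_x(W)-\Delta_{x'}(W')$. Call a jump *large* if $|\chi_n|>\Lambda$ at its argument, and let $\tilde Z$ be $Z$ with large jumps replaced by zero. Both $|A|$ and $|D_n|$ are within a factor of two of $s:=|x-x'|/\Lambda$.

**Noise.** Under $p_*$ conditioned on $I$, zero is a median of $\Delta_x$. For every real $a$, we thus have $\min(a^2,1)\le2\,\mathbb E\min((\Delta_x-a)^2,1)$, and so
$$\mathbb E\min(\Delta_x^2,1)\le6\,\mathbb E\min((\Delta_x-a)^2,1).$$
Also $|\Delta_x|\ge|\chi_n|/(2\Lambda)$. Conditioning on $W'$ and using (B.3), we obtain
$$\inf_a\mathbb EH(a+Z)\ge2c_1t_n.\tag{E.1}$$

**Expansion.** Let $\Xi=\min(\chi_n(W)^2/\Lambda^2,1)+\min(\chi_n(W')^2/\Lambda^2,1)$, so that $\mathbb E\,\Xi\le4t_n$. We claim that
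$$H(A+Z)\ge H(A)+H'(A)\tilde Z+H(Z)-C\sqrt{H(A)}\,\Xi.\tag{E.2}$$
If neither jump is large, then $\tilde Z=Z$ and $Z^2\le8\Xi$. In this case, Taylor-expand $H(A+Z)-H(Z)$ in $Z$, using $|H''(A+y)-H''(y)|\le C\sqrt{H(A)}$. Otherwise $\Xi\ge1$ and $|\tilde Z|\le4$. Then (E.2) holds because $H(A)$, $|H'(A)|$ and $|H(A+Z)-H(Z)|$ are all at most $C\sqrt{H(A)}$.

**Drift.** We have $|\Delta_x|,|\partial_x\Delta_x|\le2|\chi_n|/\Lambda$. Differentiate the small-jump and large-jump parts of $\int\Delta_x(y)p_*(y+x)\,dy$ in $x$. The two bounds on $\phi$ in (B.3) give, respectively,
$$|\mathbb E\tilde Z|\le C\Lambda\sqrt{t_n}\,s,\qquad|\mathbb EZ-\mathbb E\tilde Z|\le Ch(\log N)^Ct_ns\le t_ns.$$
For $\Lambda\le\Lambda_0$, the first bound implies $|\mathbb E\tilde Z|\le|A|/2$. Since $y^2|H''(y)|\le CH(y)$, it follows that
$$H(A)+H'(A)\,\mathbb E\tilde Z\ge H(A+\mathbb E\tilde Z)-Ct_nH(A).$$
Moreover, $A+\mathbb EZ=D_n+(\Gamma_n(x)-\Gamma_n(x'))/\Lambda$. Hence $|A+\mathbb E\tilde Z-D_n|\le2(\omega_n+t_n)|D_n|$. Since $H(\lambda y)\ge\lambda^2H(y)$ for $\lambda\in[0,1]$,
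$$H(A+\mathbb E\tilde Z)\ge(1-4\omega_n-4t_n)H(D_n).$$

**Conclusion.** Take expectations in (E.2). Apply the drift estimates, (E.1), and the bound $C\sqrt{H(A)}\le c_1+C'H(D_n)$. This gives
$$\mathbb EH(D_{n+1})\ge(1-C_1t_n)H(D_n)+c_1t_n-4\omega_n.$$
By (E.1) with $a=A$, the factor $1-C_1t_n$ may be replaced by its positive part. An exit at time $n+1$ replaces $H(D_{n+1})$ by the larger value $1$. Trajectories that exited earlier contribute $1\ge(1-C_1t_n)_++c_1t_n$. Averaging over the past proves the lemma. ∎
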